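\documentclass[10pt]{amsproc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newcommand{\luk}{\L u\-ka\-si\-e\-w\-icz}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\relint}{\mathsf{ri}}
\newcommand{\relb}{\mathsf{rb}}
\newcommand{\conv}{\mathsf{co}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\free}{\mathbf{F}}
\newcommand{\D}{\mathscr{D}}

\begin{document}

\title[Three lower bounds for strict coherence]{Three lower bounds for strict coherence on infinite-valued events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flaminio characterized the strictly coherent books on a finite set of \luk\ events in three ways: by a polytope, by faithful states, and by formulas which axiomatize the polytope and its boundary. We determine the worst-case cost of each characterization for $k\geq 3$ events of total length $N\geq Ck$, where $C$ is an absolute constant. The polytope can have $2^{\Omega(kN)}$ facets. A strictly coherent book with all prices $1/2$ can force the probability of a satisfiable event down to $2^{-\Omega(kN)}$. The shortest axioms can have length $2^{\Omega(kN)}$, even if real scalars are free of charge, and length $\Omega(kN)$ if auxiliary variables are allowed. One explicit family of events gives all these bounds. They are unconditional, and each is optimal up to the implied constant.
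\end{abstract}

\maketitle

\section{Introduction and motivation.}\label{sec:intro}

In de Finetti's betting game \cite{deF}, a bookmaker publishes a \emph{book}, that is, a price for each of finitely many events, and a gambler replies with positive or negative stakes. The book is \emph{coherent} if no reply makes the bookmaker lose in every possible world. Shimony \cite{Shi} and Kemeny \cite{Kem} asked for more: a book is \emph{strictly coherent} if every reply which makes the bookmaker lose in some world lets him win in another. Mundici \cite{MuBook} carried de Finetti's theory over to events described by formulas of infinite-valued \luk\ logic. Strict coherence for such events was first studied by Flaminio, Hosni and Montagna \cite{FHM}.

For a finite set $\Phi$ of \luk\ events, Flaminio \cite{Fla} proved that a book is strictly coherent iff it lies in the relative interior of the polytope $\D_\Phi$ of coherent books, iff it extends to a faithful state. He also gave a procedure which computes formulas $\Pi_\Phi$ and $\Pi_{(\relb\,\Phi)}$ axiomatizing $\D_\Phi$ and its relative boundary. A rational book is then strictly coherent iff the formula describing it proves the first and does not prove the second. An axiom for $\D_\Phi$ also underlies the translation, by Flaminio and Ugolini \cite{FU}, of the probability logic FP(\L,\L) into propositional \luk\ logic.

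These characterizations come without estimates. One may hope that they can be made economical, since coherence of \luk\ books is in NP (see \cite{BF}, with the corrected proof in \cite{FLN}). We show how far this is possible. Let $k$ bound the number of events and $N$ their total length, with $k\geq3$ and $N\geq Ck$ for an absolute constant $C$. Our results are as follows.
\vspace{.2cm}

\noindent\emph{Geometrical bound}: the largest number of facets of $\D_\Phi$ is $2^{\Theta(kN)}$. That many inequalities may be needed even after all prices but two have been fixed at $1/2$ (Section \ref{sec:geo}).
\vspace{.2cm}

\noindent\emph{Measure-theoretical bound}: the book with all prices $1/2$ can be strictly coherent while every state extending it gives probability at most $2^{-\Omega(kN)}$ to one satisfiable event of length $O(N)$. The order of the exponent is optimal (Section \ref{sec:states}).
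\vspace{.2cm}

\noindent\emph{Logical bound}: in the worst case, the shortest choices of $\Pi_\Phi$ and $\Pi_{(\relb\,\Phi)}$ have length $2^{\Theta(kN)}$. The lower bound survives if powers, multiples and real scalars count as single symbols. It also holds for the total length of any list of formulas in the prices whose truth or failure decides strict coherence. With auxiliary variables, the worst-case length of an axiom for $\D_\Phi$ is $\Theta(kN)$ (Section \ref{sec:log}).
\vspace{.2cm}

In terms of $N$ alone, the worst-case length of the shortest $\Pi_\Phi$ is thus $2^{\Theta(N^2)}$. No version of the procedure of \cite{Fla} can write this formula in time $2^{o(N^2)}$.

The closest earlier bounds we know concern two-valued events, for which $\D_\Phi$ is a $0/1$-polytope. There the largest number of facets and the largest facet coefficient are both $2^{\Theta(k\log k)}$, however long the events are. The lower bounds are due to B\'ar\'any and P\'or \cite{BP}, recently sharpened in \cite{CF}, and to Alon and V\~u \cite{AV}; see \cite{Zie} for the upper bounds. Such examples cannot give more than $2^{O(N\log N)}$. Moreover, once scalars are free, neither many facets nor large coefficients force an axiom to be long. Our argument uses instead a parabola which crosses the boundary of $\D_\Phi$ very often.

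The construction borrows several ideas. Polytopes with large planar sections or shadows go back to Murty \cite{Mur} and Goldfarb, and ours is modelled on the polar of a deformed product of polygons in the sense of Amenta and Ziegler \cite{AZ} (see also \cite{GHOT}). The expansion of a square in iterated tent maps was used by Yarotsky \cite{Yar}, and the counting of oscillations by Telgarsky \cite{Tel}. What we add is that $r$ polygons with about $2^m$ vertices each can share a single description, so that events of total length $O(m+r)$ produce $2^{mr}$ crossings.

The next section fixes the notation and collects the estimates behind our upper bounds.

\section{Preliminaries.}\label{sec:prel}

We refer to \cite{CDM,Mu11} for \luk\ logic and MV-algebras. \emph{Formulas}, also called \emph{events}, are built from variables and the constants $0,1$ by the connectives
\[
\neg x=1-x,\quad x\oplus y=[x+y],\quad x\odot y=[x+y-1],\quad x\to y=[1-x+y],
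\]
together with $\wedge=\min$ and $\vee=\max$. Here $[z]=\max\{0,\min\{1,z\}\}$. The \emph{length} $|\varphi|$ is the number of nodes in the parse tree of $\varphi$, and $\varphi^n$ is the $\odot$-product of $n$ copies of $\varphi$.

We write $\varphi(x)$ for the value of $\varphi$ at $x\in[0,1]^n$. By McNaughton's theorem, the functions so obtained are exactly the continuous piecewise linear maps $[0,1]^n\to[0,1]$ with integer coefficients. They form the free MV-algebra $\free_n$. The \emph{oneset} of $\varphi$ is $\{x\mid\varphi(x)=1\}$. We say that $\varphi$ \emph{axiomatizes} its oneset, and that $\varphi$ is \emph{satisfiable} if this set is nonempty. Every rational polyhedron in $[0,1]^n$ is a oneset \cite[Corollary 2.10]{Mu11}.

By the Kroupa--Panti theorem \cite[\S10]{Mu11}, the \emph{states} of $\free_n$ are the maps $s(\varphi)=\int\varphi\,{\rm d}\mu$, where $\mu$ is a Borel probability measure on $[0,1]^n$. A state is \emph{faithful} if it vanishes only at the zero function. Lebesgue measure gives a faithful state.

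\subsection{The polytope of coherent books.}
Let $\Phi=\{\varphi_1,\ldots,\varphi_k\}$ be a nonempty set of events in $n$ variables. A \emph{book} on $\Phi$ is a point $\beta\in[0,1]^k$, and a state $s$ \emph{extends} $\beta$ if $s(\varphi_i)=\beta_i$ for all $i$. Put
\[
\Phi(x)=\langle\varphi_1(x),\ldots,\varphi_k(x)\rangle,\qquad \D_\Phi=\conv\{\Phi(x)\mid x\in[0,1]^n\}.
\]
As in \cite{Fla}, $\conv$, $\relint$ and $\relb$ denote convex hull, relative interior and relative boundary.

\begin{thm}[{\cite[Theorem 2.1]{MuBook}, \cite[Theorems 3.4 and 4.8]{Fla}}]\label{thm:known}
For every book $\beta$ on $\Phi$ the following hold:
\begin{enumerate}
\item $\beta$ is coherent iff $\beta\in\D_\Phi$ iff $\beta$ extends to a state of $\free_n$;
\item $\beta$ is strictly coherent iff $\beta\in\relint\,\D_\Phi$ iff $\beta$ extends to a faithful state of $\free_n$.
\end{enumerate}
\end{thm}

Write $|\Phi|=\sum_i|\varphi_i|$. A \emph{$(k,N)$-set} is a nonempty set $\Phi$ of at most $k$ events with $|\Phi|\leq N$. When proving upper bounds we may assume that both limits are attained, so that $k\leq N$. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

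Estimates like the following are well known, see \cite{Mu87,AC}. We include the proof because its method is used again in Section \ref{sec:log}.

\begin{lem}\label{lem:upper}
For every $(k,N)$-set $\Phi$ the following hold:
\begin{enumerate}
\item $\D_\Phi$ has at most $16^N$ vertices, and the coordinates of each vertex have a common denominator at most $3^N$;
\item $\D_\Phi$ has at most $16^{kN}$ facets;
\item $\D_\Phi$ is defined by at most $k$ equations and one inequality for each facet, whose coefficients and constant terms are integers of absolute value at most $6^{kN}$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Take an unknown in $[0,1]$ for each variable of $\Phi$ and for each node not labelled by a variable. There are at most $N$ unknowns. The graph of each connective splits into at most two cases, each given by one equation and at most one inequality. For $z=x\oplus y$, for instance, the cases are $z=x+y\leq1$ and $z=1\leq x+y$.

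Choosing a case at every node gives at most $2^N$ polytopes, whose union projects onto $\{\Phi(x)\mid x\in[0,1]^n\}$. Each is defined by equations and at most $3N$ inequalities. A vertex is determined by the inequalities which are tight at it, so each polytope has at most $8^N$ vertices. Every constraint has integer data, and the absolute values of the coefficients of its unknowns add up to at most $3$. Cramer's rule and Hadamard's inequality therefore bound the denominator of a vertex by $3^N$. Finally, every vertex of $\D_\Phi$ is the projection of one of these vertices.
\vspace{.2cm}

\noindent(2) A facet is determined by at most $k$ of its vertices.
\vspace{.2cm}

\noindent(3) Let $F$ be $\D_\Phi$ or one of its facets. Form the integer matrix with a row $\langle qv,q\rangle\in\mathbb{Z}^{k+1}$ for each vertex $v$ of $F$, where $q\leq3^N$ is the denominator of $v$. By Cramer's rule, its kernel has a basis of at most $k$ vectors whose nonzero entries are, up to sign, minors of order at most $k$. These entries are bounded by $k!\,3^{kN}\leq6^{kN}$. For $F=\D_\Phi$, the basis gives the equations of the affine hull. If $F$ is a facet, some basis vector gives an affine function which vanishes on $F$ but not on all of $\D_\Phi$. Up to sign, this is the required inequality.
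\end{proof}

\section{A geometric lower bound for strict coherence.}\label{sec:geo}

A formula cannot reuse an intermediate result, whereas our construction must do so many times. We first show that, as far as coherence is concerned, this restriction can be overcome at linear cost. The method combines Tseitin's extension variables \cite{Tse} with an exact penalty.

A \emph{program} is a sequence of registers $w_1,\ldots,w_h$. Each register is an input with range $[0,1]$, or an input with range $\{0,1\}$, or is defined from earlier registers $w,w'$ as one of
\[
1,\qquad w+w',\qquad w-w',\qquad w/2,\qquad \min\{w,w'\},\qquad\max\{w,w'\}.
\]
A \emph{run} is the sequence of values produced by inputs chosen in their ranges. We require that all values in all runs lie in $[-1,1]$. Some distinct registers $y_1,\ldots,y_d,o$ are designated as \emph{outputs}; in particular, $d+1\leq h$.

\begin{lem}\label{lem:program}
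Let $X\subseteq[-1,1]^{d}\times[-1,1]$ be the set of outputs of the runs of a program with $h$ registers, and put $R=4^h$. For $\beta\in[0,1]^{d+1}$ write
\[
\hat\beta=\langle 2\beta_1-1,\ldots,2\beta_d-1,\;R(2\beta_{d+1}-1)\rangle .
\]
There is a set $\Phi$, consisting of $d$ variables followed by one formula $\varphi$ of length $O(h)$, such that $\hat\D=\{\hat\beta\mid\beta\in\D_\Phi\}$ has the following properties:
\begin{enumerate}
\item $\hat\D$ contains $X$ and $[-1,1]^d\times\{R\}$, and $\varphi$ is satisfiable;
\item if $\ell:\mathbb{R}^d\to\mathbb{R}$ is affine, with coefficients and constant term in $[-2,2]$, and $c\geq\ell(y)$ for all $\langle y,c\rangle\in X$, then $c\geq\ell(y)$ for all $\langle y,c\rangle\in\hat\D$.
\end{enumerate}
\end{lem}
\begin{proof}
Append $2h$ registers which repeatedly halve $o$, so that $w_{3h}=o/R$ in every run. Take variables $x_1,\ldots,x_{3h}$, and read a point $x\in[0,1]^{3h}$ as the assignment $w_i=2x_i-1$, which need not be a run. Let $\rho_i(x)$ be the distance of $w_i$ from its range if $w_i$ is an input, and from the value of its defining expression otherwise. Put $\rho=\sum_i\rho_i$.

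Each $\min\{1,2\rho_i\}$ is a McNaughton function of at most three variables. Up to renaming the variables, it belongs to a fixed finite list, so it is given by a formula $\theta_i$ of bounded length. Let
\[
\varphi=x_{3h}\oplus\theta_1\oplus\cdots\oplus\theta_{3h},\qquad\text{so that}\qquad 2\varphi(x)-1=\min\{1,\,w_{3h}+4\rho\}.
\]
Let $\Phi$ consist of the variables attached to $y_1,\ldots,y_d$, followed by $\varphi$.
\vspace{.2cm}

\noindent(1) On a run we have $\rho=0$ and $R(2\varphi-1)=o$, whence $X\subseteq\hat\D$. If $x_{3h}=1$, then $\varphi(x)=1$ whatever the other variables are. This proves the remaining claims.
\vspace{.2cm}

\noindent(2) By convexity, it suffices to prove $c\geq\ell(y)$ for an arbitrary assignment, where $c=R(2\varphi(x)-1)$. If $\varphi(x)=1$, then $c=R\geq2(d+1)\geq\ell(y)$.

Otherwise $c=R(w_{3h}+4\rho)$. Halving does not increase errors, so $|w_{3h}-o/R|\leq\rho$ and hence $c\geq o+3R\rho$. Move each input to a nearest point of its range, and let $w'$ be the resulting run. Every instruction at most doubles the largest error in its arguments. By induction, $|w_i-w_i'|\leq(2^i-1)\rho$ for $i\leq h$. Since the outputs of $w'$ satisfy the inequality,
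\[
o-\ell(y)\geq-(2d+1)2^h\rho\geq-R\rho ,
\]
where we used $2d+1\leq2h\leq2^h$. Therefore $c\geq\ell(y)$.
\end{proof}

We now choose the set $X$. Fix integers $m,r\geq1$ and put
\[
\varepsilon=4^{-m},\qquad E=2^{mr},\qquad G=\{i/E\mid 0<i<E,\ i\text{ odd}\}.
\]
Let $\tau:[0,1]\to[0,1]$ be the map $\tau(a)=|2a-1|$, and let $T=\tau^m$ be its $m$th iterate. By induction on $l\geq1$, $\tau^l(a)$ is the distance from $2^la$ to the nearest odd integer. Hence
\begin{equation}\label{eq:T}
\varepsilon\,(T(a)-T(b))^2\leq(a-b)^2,\qquad \varepsilon^r\,T^r(a)^2=\dist(a,G)^2 .
\end{equation}

Take indeterminates $t_0,\ldots,t_{r-1}$ and set $t_r=0$. We identify a point $\langle u,v,c\rangle$ of $\mathbb{R}^r\times\mathbb{R}^r\times\mathbb{R}$ with the polynomial
\begin{equation}\label{eq:poly}
p=\tfrac12t_0^2+c+\sum_{j=0}^{r-1}(u_jt_j^2-2v_jt_j).
\end{equation}
This identification is affine, so it preserves convex combinations. For $0\leq j<r$ and $a\in[0,1]$, define
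\[
W_j(a)=(t_j-a)^2-\varepsilon\,(t_{j+1}-T(a))^2 .
\]
Let $X$ consist of all these polynomials and the zero polynomial.

Two properties of $X$ drive the construction. First, by telescoping and \eqref{eq:T},
\begin{equation}\label{eq:tele}
\sum_{j=0}^{r-1}\varepsilon^j\,W_j(T^j(a))=(t_0-a)^2-\dist(a,G)^2 .
\end{equation}
Second, for $\xi\in G$ let $\bar\xi=\langle\xi,T(\xi),\ldots,T^{r-1}(\xi)\rangle$. Since $T^r(\xi)=0=t_r$, the first part of \eqref{eq:T} gives
\begin{equation}\label{eq:valid}
p(\bar\xi)\geq0\qquad\text{for all }p\in X\text{ and }\xi\in G.
\end{equation}

\begin{example}
Let $m=1$ and $r=2$, so that $G=\{1/4,3/4\}$. For $a=0$ we have $T(a)=T^2(a)=1$, and \eqref{eq:tele} reads
\[
\Big(t_0^2-\tfrac14(t_1-1)^2\Big)+\tfrac14\Big((t_1-1)^2-\tfrac14\Big)=t_0^2-\tfrac1{16}.
\]
By \eqref{eq:valid} with $\xi=1/4$, no nonnegative combination of members of $X$ equals $t_0^2-\delta$ with $\delta>1/16$.\hfill$\Box$
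\end{example}

\begin{lem}\label{lem:X}
$X$ is the set of outputs of a program with $O(m+r)$ registers.
\end{lem}
\begin{proof}
The inputs are $a\in[0,1]$ and $i_0,\ldots,i_{r-1}\in\{0,1\}$. Starting from $a_0=a$, compute
\[
a_{l+1}=\tau(a_l)=\max\{a_l-(1-a_l),\,(1-a_l)-a_l\}\qquad(0\leq l<m).
\]
Then, starting from $q_m=0$, compute $q_l=(a_l-\frac14)+\frac14q_{l+1}$ for $l=m-1,\ldots,0$. Since $a_l-\frac14=a_l^2-\frac14a_{l+1}^2$, we have $q_l=a_l^2-4^{l-m}a_m^2\in[-1,1]$. In particular, $q_0=a^2-\varepsilon T(a)^2$ is the constant term of every $W_j(a)$. Compute also $\varepsilon$ and $b=\varepsilon T(a)$, by $2m$ halvings each.

Next put $z_0=0$, $z_{j+1}=\max\{z_j,i_j\}$ and $e_j=z_{j+1}-z_j$. The vector $e$ ranges over the zero vector and all unit vectors, and $z_r=\sum_je_j$. The outputs, with $c$ listed last, are
\begin{align*}
u_0&=e_0-\tfrac12, & u_j&=e_j-\min\{e_{j-1},\varepsilon\}\quad(0<j<r),\\
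v_0&=\min\{e_0,a\}, & v_j&=\min\{e_j,a\}-\min\{e_{j-1},b\}\quad(0<j<r),
\end{align*}
and $c=\max\{-z_r,\min\{z_r,q_0\}\}$. Under \eqref{eq:poly} they give the zero polynomial if $e=0$, and $W_j(a)$ if $e_j=1$. All intermediate values lie in $[-1,1]$.
\end{proof}

Let $\Phi_{m,r}$ be the set obtained by applying Lemma \ref{lem:program} to this program. It consists of $2r$ variables and one formula $\varphi$, and $|\Phi_{m,r}|\leq C_0(m+r)$ for an absolute constant $C_0$. Through $\beta\mapsto\hat\beta$ and \eqref{eq:poly}, each book $\beta$ on $\Phi_{m,r}$ is a polynomial $p_\beta$. Since $\bar\xi\in[0,1]^r$, the inequalities \eqref{eq:valid} have the form required in Lemma \ref{lem:program}(2). Thus
\begin{equation}\label{eq:valid2}
p_\beta(\bar\xi)\geq0\qquad\text{for all coherent }\beta\text{ and all }\xi\in G.
\end{equation}

For $a,\delta\in[0,1]$, let $\beta_{a,\delta}$ be the book whose polynomial is $\frac12((t_0-a)^2-\delta)$. Explicitly, it prices the variable attached to $v_0$ at $\frac12+\frac a4$, the event $\varphi$ at $\frac12+\frac{a^2-\delta}{4R}$, and every other event at $\frac12$.

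\begin{prop}\label{prop:main}
For $a,\delta\in[0,1]$, the book $\beta_{a,\delta}$ is coherent iff $\delta\leq\dist(a,G)^2$. If the inequality is strict, then the book is an interior point of $\D_{\Phi_{m,r}}$, and hence is strictly coherent.
\end{prop}
\begin{proof}
Put $\delta^*=\dist(a,G)^2$. If $\beta_{a,\delta}$ is coherent, then \eqref{eq:valid2}, for a point $\xi\in G$ nearest to $a$, gives $\delta\leq\delta^*$.

Conversely, $\frac12\sum_j\varepsilon^j<1$ and the zero polynomial lies in $X$. By \eqref{eq:tele}, $\hat\beta_{a,\delta^*}$ is therefore a convex combination of points of $X$, and $\beta_{a,\delta^*}$ is coherent by Lemma \ref{lem:program}(1).

By the same lemma, $\hat\D$ contains the full-dimensional pyramid with apex $\hat\beta_{a,\delta^*}=\langle y,c^*\rangle$ and base $[-1,1]^{2r}\times\{R\}$. Here $y\in(-1,1)^{2r}$. If $\delta<\delta^*$, then $\hat\beta_{a,\delta}=\langle y,c\rangle$ with $c^*<c<R$, which is an interior point of this pyramid.
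\end{proof}

Call a pair $(k,N)$ \emph{admissible} if $k\geq3$ and $N\geq Ck$, where $C\geq2C_0$ is a sufficiently large absolute constant. For such a pair put
\[
r=\lfloor(k-1)/2\rfloor,\qquad m=\lfloor N/(2C_0)\rfloor,\qquad \Phi^{k,N}=\Phi_{m,r}.
\]
As $r\leq m$, this is a $(k,N)$-set. Moreover $r\geq k/4$ and $m\geq N/(4C_0)$, so
\begin{equation}\label{eq:E}
E=2^{mr}\geq2^{kN/(16C_0)}.
\end{equation}
Taking $C$ large lets us absorb constant factors into bounds of the form $2^{\Omega(kN)}$.

\begin{thm}\label{thm:geo}
The following hold:
\begin{enumerate}
\item for every $(k,N)$-set $\Phi$, the polytope $\D_\Phi$ has $2^{O(kN)}$ facets;
\item if $(k,N)$ is admissible and $\Phi=\Phi^{k,N}$, then fixing all but two suitable prices at $1/2$ cuts out of $\D_\Phi$ a polygon $\mathscr{S}$ with at least $E/2=2^{\Omega(kN)}$ edges. In particular, $\D_\Phi$ has at least that many facets.
\end{enumerate}
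\end{thm}
\begin{proof}
(1) is Lemma \ref{lem:upper}(2). For (2), leave free the two prices which correspond to $v_0$ and $c$. The section $\mathscr{S}$ is two-dimensional by Proposition \ref{prop:main}. On it, \eqref{eq:valid2} reads $c\geq2\xi v_0-\xi^2/2$. Equality holds at all the books $\beta_{a,(a-\xi)^2}$ with $|a-\xi|\leq1/E$, and these are coherent. So each of the $E/2$ points $\xi\in G$ gives an edge of $\mathscr{S}$, of slope $2\xi$. Finally, $\mathscr{S}$ is defined in its plane by the facet inequalities of $\D_\Phi$, and each of these supports at most one edge.
\end{proof}

\section{Strict coherence and the values of faithful states.}\label{sec:states}

By Theorem \ref{thm:known}, a strictly coherent bookmaker can give a positive probability to every satisfiable event. We now ask how large this probability can be made. The answer must depend on the denominators of the prices, but it is already extremely small for the simplest book.

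\begin{thm}\label{thm:states}
The following hold:
\begin{enumerate}
\item Let $\beta$ be a strictly coherent book on a $(k,N)$-set in $n$ variables, and let its prices have the common denominator $D$. For every satisfiable $\chi\in\free_n$, some faithful state $s$ extending $\beta$ satisfies $s(\chi)\geq12^{-kN}/(2D)$.
\item If $(k,N)$ is admissible, then the book on $\Phi^{k,N}$ with all prices $1/2$ is strictly coherent. There is a satisfiable event $\chi$ of length $O(N)$ such that $s(\chi)\leq2^{-\Omega(kN)}$ for every state $s$ extending this book.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Let $s_0$ be the average of the Lebesgue state and the evaluation at a point of the oneset of $\chi$. Then $s_0$ is faithful and $s_0(\chi)\geq1/2$. Let $\beta_0$ be its restriction to the given set $\Phi$, and put
\[
\eta=12^{-kN}/D,\qquad \beta'=(\beta-\eta\beta_0)/(1-\eta).
\]
The point $\beta'$ lies in the affine hull of $\D_\Phi$. Let $\ell\geq0$ be a facet inequality as in Lemma \ref{lem:upper}(3). By strict coherence $\ell(\beta)>0$, and so $\ell(\beta)\geq1/D$. Also $\ell(\beta_0)\leq(k+1)6^{kN}\leq12^{kN}$. Hence $\ell(\beta')\geq0$.

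It follows that $\beta'\in\D_\Phi$, so $\beta'$ extends to a state $s'$. The state $s=\eta s_0+(1-\eta)s'$ is faithful, extends $\beta$ and satisfies $s(\chi)\geq\eta/2$.
\vspace{.2cm}

\noindent(2) Let $\Phi=\Phi^{k,N}$. The book in question is $\beta_{0,0}$. It is strictly coherent by Proposition \ref{prop:main}, because $\dist(0,G)=1/E>0$. Let $\chi=\varphi^3$, which is satisfiable since $\varphi$ is. Take $\xi=1/E\in G$ and define
\[
\lambda(x)=p_{\Phi(x)}(\bar\xi).
\]
By \eqref{eq:valid2}, $\lambda\geq0$ everywhere. If $\chi(x)>0$, then $\varphi(x)>2/3$, so the constant term of $p_{\Phi(x)}$ exceeds $R/3$. As $R\geq4^{2r+1}$, formula \eqref{eq:poly} then gives $\lambda(x)\geq R/3-3r\geq1$. Therefore $\chi\leq\lambda$ everywhere.

Now let $s$ extend $\beta_{0,0}$, and let $\mu$ be its measure. Since $\beta\mapsto p_\beta(\bar\xi)$ is affine,
\[
s(\chi)\leq\int\lambda\,{\rm d}\mu=p_{\beta_{0,0}}(\bar\xi)=\frac1{2E^2}.
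\]
The claim follows from \eqref{eq:E}.
\end{proof}

\begin{remark}
The function $\lambda-1/(2E^2)$ is the gambler's payoff for suitable stakes against $\beta_{0,0}$. Thus, against a strictly coherent book at even odds, she can risk at most $2^{-\Omega(kN)}$ and win at least $1/2$ whenever $\varphi$ has truth value above $2/3$.
\end{remark}

\section{Strict coherence and the length of axioms in \luk\ logic.}\label{sec:log}

We now consider formulas with one \emph{price variable} for each event of $\Phi$, so that books are valuations. Following \cite[Corollary 5.4]{Fla}, let $\Pi_\Phi$, $\Pi_{(\relb\,\Phi)}$ and, for rational $\beta$, $\Pi_\beta$ be formulas which axiomatize $\D_\Phi$, $\relb\,\D_\Phi$ and $\{\beta\}$. By completeness and the local deduction theorem \cite[\S4]{CDM},
\[
\vdash(\Pi_\beta)^n\to\psi\ \text{ for some }n\geq1\qquad\text{iff}\qquad\psi(\beta)=1 .
\]
The characterization in \cite[Theorem 5.5]{Fla} applies this test to $\psi=\Pi_\Phi$ and to $\psi=\Pi_{(\relb\,\Phi)}$. Our lower bound covers any number of such tests, in a richer language.

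\begin{definition}
\emph{Weighted formulas} are built from variables and real constants in $[0,1]$ by $\wedge$, $\vee$ and all the connectives $[\alpha x+b]$ and $[\alpha x+\alpha'y+b]$ with $\alpha,\alpha',b\in\mathbb{R}$. Length is again the number of nodes of the parse tree.

A list $\psi_1,\ldots,\psi_q$ of weighted formulas in the price variables is \emph{separating for $\Phi$} if, whenever $\beta$ is a strictly coherent rational book and $\beta'$ is an incoherent rational book, there is $j$ such that exactly one of $\psi_j(\beta)$ and $\psi_j(\beta')$ equals $1$.
\end{definition}

Every formula is a weighted formula of the same length. In a weighted formula, raising to a power or multiplying by a scalar costs one node. Any list of tests whose outcomes determine the coherence, or the strict coherence, of all rational books is separating.

The next lemma adapts Brent's method for balancing arithmetic expressions \cite{Bre}.

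\begin{lem}\label{lem:pieces}
Let the coordinates of $\gamma:[0,1]\to[0,1]^k$ be polynomials of degree at most $2$, and let $\psi$ be a weighted formula of length $L$ in $k$ variables. Then $[0,1]$ can be subdivided into at most $L^{12}$ closed intervals, on each of which $\psi\circ\gamma$ is a polynomial of degree at most $2$.
\end{lem}
\begin{proof}
Call such intervals \emph{pieces}. One connective applied to polynomials of degree at most $2$ gives at most $5$ pieces, and the median of three such polynomials has at most $7$. This settles the case $L\leq2$. We proceed by induction, with $L\geq3$.

Let $\theta$ be a minimal occurrence of a subformula with $|\theta|>L/2$, and write $\psi=K(\theta)$, where $K(y)$ has one occurrence of a new variable $y$. The \emph{side formulas} are the other arguments of the connectives on the path from $y$ to the root.

A \emph{clamp} is the nearest-point map of $\mathbb{R}$ onto a nonempty closed interval. Fix the values of the original variables. Each connective on the path acts on the value coming from below as an affine map followed by a clamp. The slope of this map depends only on the connective, and its intercept is a fixed affine function of the value of the side formula, if there is one. For $\wedge$ and $\vee$ the affine map is the identity.

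If $\ell$ is affine and $\kappa$ is a clamp, then $\ell\circ\kappa=\kappa'\circ\ell$ for some clamp $\kappa'$. Also, a composite of clamps is a clamp. Hence $K(y)=\kappa(\alpha y+b)$, where $\alpha$ is a constant, $b$ is a fixed affine function of the values of the side formulas, and the clamp $\kappa$ may depend on those values. For $y\in[0,1]$, the number $\alpha y+b$ lies between $b$ and $\alpha+b$. Whether it lies below, in or above the range of $\kappa$, its image under $\kappa$ is therefore the median of $\kappa(b)$, $\kappa(\alpha+b)$ and $\alpha y+b$. Thus, identically,
\begin{equation}\label{eq:med}
\psi=\mathrm{median}\{K(0),\,K(1),\,\alpha\theta+b\}.
\end{equation}

Consider $K(0)$, $K(1)$, the side formulas and the immediate subformulas of $\theta$. Each has length at most $(L+1)/2\leq2L/3$, and their total length is at most $(L+1)+(L-1)=2L$. By induction, the common refinement of their subdivisions has at most $2L(2L/3)^{11}$ intervals. On each of them, $\theta\circ\gamma$ has at most $5$ pieces, so $\psi\circ\gamma$ has at most $35$ by \eqref{eq:med}. The total is at most $105\,(2/3)^{12}L^{12}<L^{12}$.
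\end{proof}

For the matching upper bound we need short axioms for half-spaces. We use the theorem of Ajtai, Koml\'os and Szemer\'edi \cite{AKS} that $q$ numbers can be sorted by a comparator network of depth $O(\log q)$.

\begin{lem}\label{lem:half}
For integers $1\leq j\leq q$, the set $\{y\in[0,1]^q\mid\sum_iy_i\geq j\}$ is axiomatized by a formula of length $q^{O(1)}$.
\end{lem}
\begin{proof}
Take a network of depth $O(\log q)$ which sorts into nonincreasing order. Replace each comparator $\langle x\vee y,x\wedge y\rangle$ by the gate $\langle x\oplus y,x\odot y\rangle$. The new network preserves the sum of its inputs, and it still sorts $0/1$ vectors.

A \emph{rounding} of a vector is obtained by replacing each coordinate by its floor or its ceiling. The roundings of $\langle x\oplus y,x\odot y\rangle$ are the sorted $0/1$ pairs with sum $\lfloor x+y\rfloor$ or $\lceil x+y\rceil$, and $\langle x,y\rangle$ has roundings with either sum. So every rounding of the output of a gate is the image of a rounding of its input.

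Going backwards through the network, every rounding of its output $z$ is the image of a $0/1$ vector, and is therefore sorted. It follows that $z_i<1$ implies $z_l=0$ for all $l>i$. Consequently $z_j=1$ iff $\sum_iy_i=\sum_iz_i\geq j$. Unfolding $z_j$ into a formula gives length $2^{O(\log q)}$.
\end{proof}

\begin{thm}\label{thm:log}
The following hold:
\begin{enumerate}
\item For every $(k,N)$-set $\Phi$, both $\D_\Phi$ and $\relb\,\D_\Phi$ are axiomatized by formulas of length $2^{O(kN)}$.
\item If $(k,N)$ is admissible and $\Phi=\Phi^{k,N}$, then every separating list for $\Phi$ has total length $2^{\Omega(kN)}$. Every weighted formula which axiomatizes $\D_\Phi$ or $\relb\,\D_\Phi$ has length $2^{\Omega(kN)}$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) By Lemma \ref{lem:upper}, $\D_\Phi$ is defined by at most $2k+16^{kN}$ inequalities with integer coefficients bounded by $6^{kN}$. Each can be written as $\sum_{i=1}^qy_i\geq j$, where $j\in\mathbb{Z}$, $q\leq k6^{kN}$, and each $y_i$ is a price variable or its negation. Such an inequality is axiomatized by a constant if $j\leq0$ or $j>q$, and otherwise by the formula of Lemma \ref{lem:half}. In either case the length is $2^{O(kN)}$.

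Let $\Pi_\Phi$ be the $\wedge$ of these formulas. To obtain $\Pi_{(\relb\,\Phi)}$, conjoin $\Pi_\Phi$ with the $\vee$ of the formulas for the reversed facet inequalities, an empty $\vee$ being $0$.
\vspace{.2cm}

\noindent(2) Let $\gamma(a)=\beta_{a,1/(2E^2)}$. Its coordinates are polynomials of degree at most $2$. By Proposition \ref{prop:main}, for $i=0,\ldots,E$ the rational book $\gamma(i/E)$ is strictly coherent if $i$ is even, and incoherent if $i$ is odd.

For a weighted formula $\psi$ put $Z_\psi=\{a\mid\psi(\gamma(a))=1\}$. A piece given by Lemma \ref{lem:pieces} either lies in $Z_\psi$ or meets it in at most two points. So $Z_\psi$ has at most $2|\psi|^{12}$ connected components, and membership in $Z_\psi$ changes at most $4|\psi|^{12}$ times along the sequence $0,1/E,\ldots,1$. In a separating list, some formula must change at each of the $E$ steps. Hence
\[
E\leq4\sum_j|\psi_j|^{12}\leq4\Big(\sum_j|\psi_j|\Big)^{12},
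\]
and \eqref{eq:E} gives the first claim. An axiom for $\D_\Phi$ is by itself a separating list.

Finally, let $\psi$ axiomatize $\relb\,\D_\Phi$. The polytope $\D_\Phi$ is full-dimensional, so $Z_\psi$ meets each interval $(i/E,(i+1)/E)$ and contains no point $i/E$. It thus has at least $E$ components, and $E\leq2|\psi|^{12}$.
\end{proof}

There remains the possibility of enlarging the set of variables. Say that $\psi$ \emph{axiomatizes $\D_\Phi$ with auxiliary variables} if $\D_\Phi$ is the projection of the oneset of $\psi$ onto the price variables. The usual small-model argument gives such an axiom from $k+1$ copies of $\Phi$. In the worst case this is optimal up to a constant factor.

\begin{thm}\label{thm:aux}
The following hold:
\begin{enumerate}
\item for every $(k,N)$-set $\Phi$, some formula of length $O(kN)$ axiomatizes $\D_\Phi$ with auxiliary variables;
\item if $(k,N)$ is admissible and $\Phi=\Phi^{k,N}$, then every weighted formula which axiomatizes $\D_\Phi$ with auxiliary variables has length $\Omega(kN)$.
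\end{enumerate}
\end{thm}
\begin{proof}
(1) By Carath\'eodory's theorem, $\beta\in\D_\Phi$ iff $\beta$ is a convex combination $\sum_{i=0}^k\lambda_i\Phi(x^i)$. Introduce variables $\lambda_i$ and $w_{i,\theta}$, for $0\leq i\leq k$ and all subformulas $\theta$ of members of $\Phi$. Impose $w_{i,x}\leq\lambda_i$ for each variable $x$, and
\[
w_{i,\neg\theta}=\lambda_i-w_{i,\theta},\qquad w_{i,\theta\oplus\theta'}=\min\{\lambda_i,\,w_{i,\theta}+w_{i,\theta'}\}.
\]
Treat the constants and the other connectives likewise, replacing $1$ by $\lambda_i$ in their truth functions. For each $i$, these conditions hold iff there is a valuation $x^i$ with $w_{i,\theta}=\lambda_i\theta(x^i)$ for all $\theta$. This is so also when $\lambda_i=0$.

Express $\sum_i\lambda_i=1$ and $\beta_j=\sum_iw_{i,\varphi_j}$ using further variables for the partial sums, all of which lie in $[0,1]$. There are $O(kN)$ conditions in all. Each is a rational polyhedron from a fixed finite list, up to renaming variables, and so has an axiom of bounded length. The $\wedge$ of these axioms is the required formula.
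\vspace{.2cm}

\noindent(2) Let such a formula have length $L$. Substituting the constant $1/2$ for all but two price variables gives a weighted formula of length $L$ whose oneset projects onto the polygon $\mathscr{S}$ of Theorem \ref{thm:geo}.

As in Lemma \ref{lem:upper}, take an unknown for each variable and each connective node, and require the root to have value $1$. Each variable needs two inequalities to confine it to $[0,1]$. Each connective has at most three cases, given by one equation and at most two inequalities. So $\mathscr{S}$ is the projection of a union of at most $3^L$ polytopes, each defined by equations and at most $2L+4$ inequalities. These polytopes have at most $16\cdot12^L$ vertices in all, and every vertex of $\mathscr{S}$ is the projection of one of them. Hence $16\cdot12^L\geq E/2$, and $L=\Omega(kN)$ by \eqref{eq:E}.
\end{proof}

\section{Conclusion}

For $k\geq3$ events of total length $N\geq Ck$, the product $kN$ governs the worst case of all three characterizations in \cite{Fla}. Up to constant factors, it is the logarithm of the number of facets of $\D_\Phi$, of the reciprocal of the smallest probability that a strictly coherent book at even odds can force on a satisfiable event, and of the length of the shortest axiom for $\D_\Phi$. It is also the length of the shortest axiom with auxiliary variables. All these extremes are attained by a set in which every event but one is a propositional variable.

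Two questions are left open. First, our events use $\Theta(N)$ variables, and we do not know the sharp bounds when the number of variables is a third parameter. Second, Theorem \ref{thm:log} measures formulas as trees. If repeated subformulas are counted only once, the proof of Theorem \ref{thm:aux}(2) still gives the lower bound $\Omega(kN)$, but we have no unconditional superpolynomial bound.

\begin{thebibliography}{99}

\bibitem{AC} S. Aguzzoli, A. Ciabattoni, Finiteness in infinite-valued \L ukasiewicz logic. \emph{J. Logic Lang. Inform.} 9 (2000), 5--29.

\bibitem{AKS} M. Ajtai, J. Koml\'os, E. Szemer\'edi, Sorting in $c\log n$ parallel steps. \emph{Combinatorica} 3 (1983), 1--19.

\bibitem{AV} N. Alon, V. H. V\~u, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A} 79 (1997), 133--160.

\bibitem{AZ} N. Amenta, G. M. Ziegler, Deformed products and maximal shadows of polytopes. In \emph{Advances in Discrete and Computational Geometry}, Contemp. Math. 223, Amer. Math. Soc., 57--90.

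\bibitem{BP} I. B\'ar\'any, A. P\'or, On 0-1 polytopes with many facets. \emph{Adv. Math.} 161 (2001), 209--228.

\bibitem{BF} S. Bova, T. Flaminio, The coherence of \L ukasiewicz assessments is NP-complete. \emph{Internat. J. Approx. Reason.} 51 (2010), 294--304.

\bibitem{Bre} R. P. Brent, The parallel evaluation of general arithmetic expressions. \emph{J. ACM} 21 (1974), 201--206.

\bibitem{CF} F. Castillo, L. Ferroni, Almost factorial many facets for 0/1-polytopes. arXiv:2608.27247 (2026).

\bibitem{CDM} R. Cignoli, I. M. L. D'Ottaviano, D. Mundici, \emph{Algebraic Foundations of Many-valued Reasoning}. Kluwer, 2000.

\bibitem{deF} B. de Finetti, Sul significato soggettivo della probabilit\`a. \emph{Fund. Math.} 17 (1931), 298--329.

\bibitem{Fla} T. Flaminio, Three characterizations of strict coherence on infinite-valued events. \emph{Rev. Symb. Log.} 13 (2020). arXiv:2107.12624.

\bibitem{FHM} T. Flaminio, H. Hosni, F. Montagna, Strict coherence on many-valued events. \emph{J. Symb. Log.} 83 (2018), 55--69.

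\bibitem{FLN} T. Flaminio, S. Lapenta, S. Napolitano, Unimodular triangulations in \L ukasiewicz logic: complexity bounds of probabilistic coherence. \emph{Internat. J. Approx. Reason.} 187 (2025).

\bibitem{FU} T. Flaminio, S. Ugolini, Encoding de Finetti's coherence within \L ukasiewicz logic and MV-algebras. arXiv:2303.06963 (2023).

\bibitem{GHOT} B. G\"artner, C. Helbling, Y. Ota, T. Takahashi, Large shadows from sparse inequalities. arXiv:1308.2495 (2013).

\bibitem{Kem} J. G. Kemeny, Fair bets and inductive probabilities. \emph{J. Symb. Log.} 20 (1955), 263--273.

\bibitem{Mu87} D. Mundici, Satisfiability in many-valued sentential logic is NP-complete. \emph{Theoret. Comput. Sci.} 52 (1987), 145--153.

\bibitem{MuBook} D. Mundici, Bookmaking over infinite-valued events. \emph{Internat. J. Approx. Reason.} 43 (2006), 223--240.

\bibitem{Mu11} D. Mundici, \emph{Advanced \L ukasiewicz Calculus and MV-algebras}. Springer, 2011.

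\bibitem{Mur} K. G. Murty, Computational complexity of parametric linear programming. \emph{Math. Programming} 19 (1980), 213--219.

\bibitem{Shi} A. Shimony, Coherence and the axioms of confirmation. \emph{J. Symb. Log.} 20 (1955), 1--28.

\bibitem{Tel} M. Telgarsky, Benefits of depth in neural networks. In \emph{Proc. COLT 2016}, 1517--1539.

\bibitem{Tse} G. S. Tseitin, On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, Consultants Bureau, 1970, 115--125.

\bibitem{Yar} D. Yarotsky, Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017), 103--114.

\bibitem{Zie} G. M. Ziegler, Lectures on 0/1-polytopes. In \emph{Polytopes: Combinatorics and Computation}, DMV Seminar 29, Birkh\"auser, 2000, 1--41.

\end{thebibliography}

\end{document}
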